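# Control Improvisation in Hamming Space: A Constant-Factor Scheme for Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In control improvisation one must randomly generate words accepted by an automaton so that no word is too likely. This does not prevent all the outputs from being nearly identical. We study the stronger requirement that no Hamming ball of radius $r$ is too likely, for the words of a length $n$, given in unary, that a nondeterministic finite automaton accepts. Our main result is a randomized polynomial-time algorithm with the following guarantee, where $\kappa$ is an absolute constant. If the language contains $K$ words at pairwise distance greater than $\kappa r$, then with high probability the algorithm builds an expected polynomial-time sampler under which every ball of radius $r$ has probability at most $(1+\eta)/K$. Here $K$ may be exponentially large, and the running times are polynomial in $1/\eta$. We obtain an improvisation scheme with the same kind of guarantee, and an estimate of the language's packing number that loses a constant factor in the radius and a factor $1-\eta$ in the count. For this estimate, no constant below 2 is possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

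## 1 Introduction

*Control improvisation* was introduced by Fremont, Donzé, Seshia and Wessel [8]. It asks for a random generator of words that always satisfies a hard constraint, usually satisfies an admissibility constraint, and gives no word probability more than $\rho$. The last condition is meant to provide variety in musical improvisation, fuzz testing and robotic surveillance.

By itself it does not. A million melodies that agree on all but a few notes count as a million improvisations. A patrol may have exponentially many routes and still be in a predictable place at almost every step. Both [8] and its extended version [7] mention a minimum distance between improvisations as an alternative, and both set it aside.

Adding a distance changes the problem, because counting is replaced by packing. Write $\operatorname{pack}(X,r)$ for the largest number of words of $X$ at pairwise Hamming distance greater than $r$. Already for $X=\{0,1\}^n$ this is the size of an optimal binary code. Uniform sampling, the main tool of [8], can put nearly all its mass in one ball even when the packing number is exponential.

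We show that the problem is nevertheless tractable up to a constant factor in the radius. Let $X$ be the set of length-$n$ words accepted by a nondeterministic finite automaton (NFA). In randomized time polynomial in the size of the automaton, $n$ and $1/\eta$, we compute a number $Z$ with
$$(1-\eta)\operatorname{pack}(X,\kappa r)\ \le\ Z\ \le\ \operatorname{pack}(X,r).$$
We also compute a sampler on $X$ that gives every ball of radius $r$ probability at most $1/Z$. So no guess comes within distance $r$ of the output with probability above $1/Z$, and neither does a second run. For $r=0$ the estimate is the approximate counting theorem for NFAs of Arenas, Croquevielle, Jayaram and Riveros [2].

The proof distinguishes two kinds of runs. On a *tame* run there are few independent opportunities to vary the word slightly. We show that the words of tame runs have an implicitly defined set of representatives, which is locally sparse and can be searched and sampled. Any other run can be cut into tame blocks. Each cut loses a polynomial factor in the count, but the variations that forced the cut recover a larger polynomial factor.

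Our contributions are:

- a distance-based form of control improvisation (Sec. 2), and conditions for its feasibility (Sec. 3);
- sparse representative sets with polynomial-time local access (Sec. 4);
- a method for sampling these representatives (Sec. 5);
- the algorithm above, and an improvisation scheme for instances given by NFAs (Sec. 6);
- lower bounds showing that the estimate needs both relaxations (Sec. 7).

The constant $\kappa$ and the degree of the running time are very large, and we have not optimized them. Proofs of four supporting lemmas are in the Appendix.

## 2 Background and Problem Definition

### 2.1 Earlier Work and Tools

Counting the length-$n$ words of an NFA is $\#\mathsf P$-hard (see [13]) but can be done approximately [2]. Shida et al. [16] study the problem of choosing $K$ words of an acyclic automaton with the largest minimum distance. They solve it for constant $K$, prove it $\mathsf{NP}$-hard in general, and leave its approximability open. Chakraborty et al. [4] approximate the corresponding problem for Hamming medians, listing the $K$ words explicitly. We know of no earlier polynomial-time constant-factor result for general automata when $K$ can be exponential.

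The negative logarithm of the largest ball probability is the *fuzzy min-entropy* of Fuller, Reyzin and Smith [9]. We credit the techniques we adapt where they are used. Two results are used as black boxes.

**Fact 2.1** (Ghaffari [11, Theorem 1.1]). *There is a randomized algorithm which, given adjacency-list access to a finite graph of maximum degree $\Delta$, defines a maximal independent set $F$ depending only on the graph and the random bits. For every vertex $v$ and $0<\zeta\le 1/2$, with probability at least $1-\zeta$ it decides whether $v\in F$ using at most $\operatorname{poly}(\Delta)\log(1/\zeta)$ queries.*

That algorithm simulates $O(\log\Delta)$ distributed rounds and then processes one residual component greedily. Its running time is polynomial in $\Delta$, the number of queries and the length of vertex names. The random bits of a vertex can be drawn when the vertex is first met.

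**Fact 2.2** (Bellare and Rompel [3]). *Let $t\ge4$ be even, and let $Y$ be a sum of $t$-wise independent variables in $[0,1]$, with $\mathbb E Y=\mu$. Then $\Pr[|Y-\mu|\ge x]\le 8\big((t\mu+t^2)/x^2\big)^{t/2}$ for all $x>0$.*

### 2.2 Problem Definition

We write $d$ for Hamming distance and $B(c,r)$ for the closed ball of radius $r$ about $c$. A set is *$s$-separated* if its distinct members are at distance greater than $s$. A *sampler* is a probabilistic algorithm that outputs a word. Logarithms are to base 2.

Fix a length $n$, given in unary, and two NFAs over an alphabet $\Sigma$. The length-$n$ words accepted by the first form the set $I$ of *improvisations*. Those also accepted by the second form the set $A$ of *admissible* improvisations.

**Definition 2.3.** Let $\epsilon\in[0,1]$, $\rho\in(0,1]$ and $r\ge0$ be rational. A distribution $D$ is *$(\epsilon,\rho,r)$-improvising* if

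- $D(I)=1$,
- $D(B(c,r))\le\rho$ for every $c\in\Sigma^n$, and
- $D(A)\ge1-\epsilon$.

The instance is *$(\epsilon,\rho,r)$-feasible* if such a distribution exists. A sampler for one is an *$(\epsilon,\rho,r)$-improviser*.

For $r=0$ this is the definition of [8], restricted to one length. Since $\rho$ is written in binary, it may be exponentially small.

**Running Example.** Let $r=g^2$ and $n=g(2r+1)$. A binary word is a *theme* if it is constant on each of $g$ consecutive blocks of length $2r+1$. It is an *ornament* if it has at most $r$ ones. Let $I=A$ consist of all themes and ornaments, which a polynomial-size automaton accepts. There are $2^g$ themes and at least $2^{g^2}$ ornaments. So the uniform distribution, which is optimal for radius 0, gives $B(0^n,r)$ probability at least $1-2^{g-g^2}$.

## 3 Existence of Improvisers

Packing numbers determine feasibility up to a constant factor in the radius.

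**Theorem 3.1.** *Each of the following implies the next.*

*(a) $\operatorname{pack}(I,4r)\ge1/\rho$ and $\operatorname{pack}(A,4r)\ge(1-\epsilon)/\rho$.*

*(b) The instance is $(\epsilon,\rho,r)$-feasible.*

*(c) $\operatorname{pack}(I,r)\ge1/\rho$ and $\operatorname{pack}(A,r)\ge(1-\epsilon)/\rho$.*

*Proof.* **(a)⇒(b):** Take largest $4r$-separated sets $S_A\subseteq A$ and $S_I\subseteq I$. Each word of $S_A$ is within $2r$ of at most one word of $S_I$. Delete those words from $S_I$ and add $S_A$. The result is a $2r$-separated set of at least $1/\rho$ words, at least $(1-\epsilon)/\rho$ of them admissible. By [8, Theorem 3.1], these two inequalities suffice for the set to support an $(\epsilon,\rho,0)$-improvising distribution. A ball of radius $r$ contains at most one word of the set.

**(b)⇒(c):** The balls of radius $r$ about a maximal $r$-separated subset of $I$ cover $I$, and each has probability at most $\rho$. The same holds for $A$. ∎

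**Running Example.** The themes are $2r$-separated, so a uniformly random theme achieves $\rho=2^{-g}$. This is optimal, because the balls of radius $r$ about the themes cover $I$.

Our main theorem is an efficient counterpart of Theorem 3.1.

**Theorem 3.2.** *There are an absolute constant $\kappa$ and a randomized algorithm with the following property. The input is an NFA, a length $n$ in unary, and rationals $r\ge0$ and $\eta,\delta\in(0,1)$. Suppose the set $X$ of accepted words of length $n$ is nonempty. With probability at least $1-\delta$, the algorithm returns a number $Z$ and a sampler with distribution $D$ on $X$ such that*
$$Z\ge(1-\eta)\operatorname{pack}(X,\kappa r),\qquad D(B(c,r))\le 1/Z\quad\text{for all }c\in\Sigma^n .$$
*The algorithm's running time, and on success the sampler's expected running time, are polynomial in the input size, $1/\eta$ and $\log(1/\delta)$.*

As in (b)⇒(c), the second inequality implies $Z\le\operatorname{pack}(X,r)$. The proof occupies the next three sections.

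## 4 Sparse Representative Sets

Unroll the automaton into a layered directed graph whose nodes record a position, a state and the letter just read. Add a source, and a sink carrying an end marker that is removed from the final output. A path from $u$ to $v$ spells the letters on its nodes after $u$. For nodes joined by a path, let $X_{uv}$ be the set of words so spelled. Then $X_{uu}$ contains only the empty word, and $X_{uv}$ is a single letter when $(u,v)$ is an edge.

Let $N$ be the least power of two exceeding all of the following: the number of nodes, the number of bits in a word, $2/\eta$, $2\log(1/\delta)$, and a sufficiently large constant times $n+1$. A *scale* is a power of two $R$ with $2^{-7}\le R\le N$.

At each scale the algorithm has a constant number of failure events, each of probability at most $2^{-N}$. Their total probability is below $\delta$. We run the algorithm under a polynomial time limit, and assume from now on that none of these events occurs.

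We first need to find small separated sets.

**Lemma 4.1.** *After fixing polynomially many random bits, we obtain with probability at least $1-2^{-N}$ a deterministic polynomial-time function $\operatorname{Net}(u,v,y,t,s,q)$ as follows. It is defined for all words $y$ of the appropriate length, integers $1\le q\le N^{32}$, and powers of two $s,t\in[N^{-2},N^2]$. It returns an $s$-separated subset of $X_{uv}\cap B(y,t)$ of size at most $q$. If the size is less than $q$, every word of $X_{uv}\cap B(y,t)$ is within $4s$ of the subset.*

For the rest of this section and the next, fix a scale $R$. Put $\ell=\log N$, and for $0\le k\le\ell$ put
$$t_k=2^kR/N,\qquad s_k=2^{-11}t_k,\qquad q_k=\lceil N^{32t_k/R}\rceil .$$
Thus $t_\ell=R$, $\ 2\le q_k\le N^{32}$, and $q_1\cdots q_\ell\le 2^\ell N^{64}=N^{65}$.

**Definition 4.2.** A path from $u$ to $v$ spelling $x$ is *$k$-crowded* if $X_{uv}\cap B(x,t_k)$ has an $s_k$-separated subset of size $q_k$. A path is *tame* if, for every $k$, it does not contain $R/t_k$ edge-disjoint $k$-crowded subpaths. We write $T_{uv}$ for the set of words spelled by tame paths from $u$ to $v$.

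Subpaths of tame paths are tame, and if $R<1$ then every path is tame. The algorithm never tests tameness. A path that is not tame has many variations:

**Lemma 4.3.** *If a path from $u$ to $v$ spelling $x$ is not tame, then $X_{uv}\cap B(x,R)$ has a $2^{-14}R$-separated subset of size $N^8$.*

A tame path has a hierarchical decomposition. A *$0$-piece* is a single edge. For $k\ge1$, a *$k$-piece* is a concatenation of one to four $(k-1)$-pieces that is not $j$-crowded for any $j\ge k$.

**Lemma 4.4.** *Every tame path is a concatenation of at most 16 $\ell$-pieces.*

We use this hierarchy to define the representatives.

**Theorem 4.5.** *There is an absolute integer constant $a\ge1$ for which the following holds. With probability at least $1-2^{-N}$, polynomially many further random bits determine sets $P_{uv}\subseteq X_{uv}$ such that, for all $u,v,c$ and $t\ge0$:*

*(P1) every word of $T_{uv}$ is within $R$ of $P_{uv}$;*

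*(P2) $|P_{uv}\cap B(c,t)|\le N^{a(1+t/R)}$;*

*(P3) if $t\le10R$, then $P_{uv}\cap B(c,t)$ can be listed in time polynomial in $N$.*

*Proof.* We define sets $P^k_{uv}$ for $0\le k\le\ell$. Let $P^0_{uv}=X_{uv}$ if $u=v$ or $(u,v)$ is an edge, and let it be empty otherwise. Put $M=N^{310}$. For $k\ge1$ there are three steps.

1. *Candidates.* An *anchor* is a word $y_1y_2y_3y_4$ with $y_i\in P^{k-1}_{w_{i-1}w_i}$, for some nodes $u=w_0,w_1,w_2,w_3,w_4=v$. The *candidates* are the members of the sets $\operatorname{Net}(u,v,y,t_k/8,s_k,q_k)$, as $y$ ranges over the anchors.
2. *Thinning.* The *neighbors* of a candidate $y$ are the candidates within $16s_k$ of it, including $y$ itself. Let $\deg y$ be their number. Keep $y$ with probability $\min(1,M/\deg y)$, rounded up to a power of two.
3. *Filtering.* Put a kept candidate $y$ in $P^k_{uv}$ if $|\operatorname{Net}(u,v,y,t_j/2,s_j,q_j)|<q_j$ for every $j\ge k$.

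The coins in step 2 are the values of a random polynomial of degree less than $8N$ over $\mathrm{GF}(2^N)$, chosen separately for each $(k,u,v)$. They are therefore $8N$-wise independent and efficiently computable. Degree-dependent thinning is a standard device in distributed algorithms; see [10]. Note that $P^k_{uu}$ always contains the empty word.

**Covering and small sets.** We prove two statements by induction on $k$. Both are clear for $k=0$.

(i) A subset of $P^k_{uv}$ of diameter at most $R/2$ has at most $4MN^{65}$ elements.

(ii) The word of every $k$-piece from $u$ to $v$ is within $t_k/16$ of $P^k_{uv}$.

Condition on the lower levels, so that the candidates are fixed. Every neighbor of $y$ comes from an anchor within $16s_k+t_k/8\le R/4$ of $y$. Applying (i) to the four parts of that anchor gives
$$\deg y\le N^3(4MN^{65})^4N^{32}\le M^4N^{300}=(M/N^2)^5 .$$

Starting from any candidate, repeatedly move to a neighbor whose degree is more than $M/N^2$ times the current degree. This stops after at most four moves, say at $y$. Each neighbor of $y$ is then kept with probability at least $\min(1,N^2/\deg y)$. So either all are kept, or the expected number kept is at least $N^2$. By Fact 2.2, the probability that none is kept is at most $8\cdot2^{-4N}$.

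The candidates in a ball of radius $8s_k$ are all neighbors of each other, so at most $2M$ of them are kept in expectation. By Fact 2.2, the probability that more than $4M$ are kept is at most $8\cdot 2^{-4N}$.

Take a union bound over all levels, pairs of nodes and words. Except with probability $2^{-N}$, every candidate is within $80s_k$ of a kept candidate, and every ball of radius $8s_k$ contains at most $4M$ kept candidates.

For (i), let $j\ge k$ and consider a subset of $P^k_{uv}$ of diameter at most $t_j/2$. Apply the filtering condition to one of its members. It shows that the subset splits into fewer than $q_j$ sets of diameter at most $8s_j\le t_{j-1}/2$. Using this for $j=\ell,\dots,k$, a set of diameter at most $R/2$ splits into at most $N^{65}$ sets of diameter at most $8s_k$. Each of these has at most $4M$ elements.

For (ii), let $x$ be the word of a $k$-piece. By induction there is an anchor $y$ within $4t_{k-1}/16=t_k/8$ of $x$. The piece is not $k$-crowded and $B(y,t_k/8)\subseteq B(x,t_k)$, so the call to Net at $y$ returns fewer than $q_k$ words. One of them is within $4s_k$ of $x$. Hence some kept candidate $y'$ is within $84s_k\le t_k/16$ of $x$. For $j\ge k$ we have $B(y',t_j/2)\subseteq B(x,t_j)$, and the piece is not $j$-crowded. So $y'$ passes the filter.

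**Large balls.** Call $y\in X_{uv}$ *simple* if $X_{uv}\cap B(y,R/2)$ is a union of at most $N^{32}$ sets of diameter at most $R/256$. Every word of every $P^k_{uv}$ is simple, by the filter with $j=\ell$ (trivially if $k=0$). If a path spells a simple word, so does each subpath. Indeed, fixing the prefix and suffix embeds the subpath's language isometrically in $X_{uv}$.

Let $S\subseteq X_{uv}$ be a set of simple words of diameter at most $t$, where $t\ge R$, and fix $c\in S$. For each $y\in S$, scan a path spelling $y$. Mark an edge when it brings the number of mismatches with $c$ since the last mark above $R/4$. There are at most $4t/R$ marked edges. They leave at most $5t/R$ stretches, each within $R/4$ of the corresponding factor of $c$.

There are at most $N^{10t/R}$ possible lists of marked edges. For a fixed list, the $i$-th stretches are simple words with common end nodes, and they form a set of diameter at most $R/2$. They therefore fall into at most $N^{32}$ classes of diameter at most $R/256$. Thus $S$ splits into at most $N^{170t/R}$ sets of diameter at most $5t/256\le t/2$.

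Round $t$ up to the form $2^iR$ and repeat this until the diameter is at most $R/2$. The exponents form a geometric series, so (i) gives, for all $c$ and $t\ge 0$,
$$|P^k_{uv}\cap B(c,t)|\le N^{O(1+t/R)}. \tag{1}$$

**Listing.** Given $c$ and $t\le10R$, put $\tau_k=t+2R-2t_k$. For $k=0,\dots,\ell$ in turn, list $P^k_{u'v'}\cap B(c',\tau_k)$. Do this for all nodes $u',v'$ in the layers from $u$ to $v$, where $c'$ is the corresponding factor of $c$.

Level $k$ needs only the candidates within $\tau_k+16s_k$ of $c'$. These come from anchors within $\tau_k+t_k=\tau_{k-1}$ of $c'$, whose parts have already been listed. All the radii are at most $12R$, so by (1) all the lists have polynomial size. At the end, $\tau_\ell=t$.

Finally, let $P_{uv}$ consist of the concatenations of 16 level-$\ell$ words along any sequence of nodes from $u$ to $v$. Lemma 4.4 and (ii) give (P1). Inequality (1) gives (P2), and the listing procedure gives (P3). ∎

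**Remark.** Step 1 returns to the original language at every level, which prevents rounding errors from accumulating. The radii $t_k$ grow geometrically, so all $\ell$ levels together enlarge a query by at most $2R$.

## 5 Sampling the Representatives

Put $b=2^{19}(4a+9)$, $W=N^{10a+8}$ and $\omega(x,c)=N^{-b\,d(x,c)/R}$. A distribution $D$ has *spread $U$* if
$$\sum_x D(x)\,\omega(x,c)\le 1/U\quad\text{for every }c .$$
A sampler has *certified spread $U$* if it has spread $U$ and the algorithm has recorded that number.

Spreads multiply when independent samples are concatenated. A spread at scale $R$ is also a spread at scale $R/2$. Spread $U$ implies
$$D(B(c,r))\le N^{br/R}/U, \tag{2}$$
and taking $r=0$ shows that $U\le2^N$.

The *load* of a set $S$ is $\max_c\sum_{x\in S}\omega(x,c)$.

**Lemma 5.1.** *Each $P_{uv}$ has load at most $W$. A $2^{-17}R$-separated set $S$ with $|S\cap B(c,t)|\le N^{8+a(3+t/R)}$ for all $c,t$ has load at most 2.*

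We sample by a random walk on prefixes, following the idea of Sinclair and Jerrum [17]. As in [12], the walk is also used to improve its own weights.

We keep a table of powers of two $U_{uv}\ge1$, with $U_{uu}=1$. Each entry is the certified spread of a stored sampler on $X_{uv}$. The table is *closed* if $U_{uv}\ge U_{uw}U_{wv}$ whenever $w$ lies on a path from $u$ to $v$.

Given a closed table and a node $u$, form a graph on the pairs $(v,y)$ with $y\in P_{uv}$. Its *root* $o$ is $u$ paired with the empty word. Join $(v,y)$ to $(v',y')$ if $(v,v')$ is an edge, $v'$ carries the letter $\sigma$, and $d(y\sigma,y')\le8R$. By (P2) and (P3), degrees are at most $W$ and adjacent vertices can be listed efficiently. Give $(v,y)$ the weight $\pi(v,y)=1/U_{uv}$.

The *walk* stops before each step with probability $\gamma=W^{-20}$. Otherwise it moves from $\xi$ to each adjacent $\xi'$ with probability
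$$Q(\xi,\xi')=W^{-1}\min\big(1,\pi(\xi')/\pi(\xi)\big),$$
and stays in place with the remaining probability.

Let $\lambda_u$ be the probability that the walk started at $o$ ends at $o$. Let $h_u(\xi)$ be the probability that the walk started at $\xi$ visits $o$ before stopping. A walk from $\xi$ then ends at $o$ with probability $h_u(\xi)\lambda_u$. Since $Q$ is reversible and $\pi(o)=1$,
$$\Pr[\text{the walk from }o\text{ ends at }\xi]=\lambda_u\,\pi(\xi)\,h_u(\xi). \tag{3}$$

**Lemma 5.2.** *In randomized polynomial time we can compute a closed table for which $\lambda_u\ge W^{-3}/2$ for every $u$.*

*Proof.* Start with all entries equal to 1, each certified by a sampler that outputs a fixed word. Whenever $U_{uv}<U_{uw}U_{wv}$, replace the sampler for $(u,v)$ by the concatenation of the other two, and update the entry.

Once the table is closed, use samples to estimate, for all $u,v$, the probability that the walk for $u$ ends at node $v$. Do this with additive error at most $W^{-3}/2$. If every estimate of $\lambda_u$ is at least $W^{-3}$, stop.

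Otherwise we have found a node $u$ with $\lambda_u\le2W^{-3}$. Its most frequently observed end node $v$ has probability at least $1/(2N)$. Consider the sampler that repeats this walk, with the present weights, until it ends at $v$. By (3), it gives each word of $P_{uv}$ probability at most $4NW^{-3}/U_{uv}$. By Lemma 5.1 it has spread $2U_{uv}$. Store it, double the entry, and repeat.

Each update at least doubles an entry, and entries are at most $2^N$. So there are at most $N^3$ updates. Every stored sampler is a concatenation of at most $N$ fixed words and walk samplers, so its expected running time is polynomial. ∎

Fix such a table. Summing (3) gives
$$\sum_\xi\pi(\xi)h_u(\xi)\le2W^3. \tag{4}$$

The walk need not mix on the whole graph, since $P_{uv}$ may contain words far from every tame path. Let $G_{uv}$ be the set of words of $P_{uv}$ within $7R$ of $T_{uv}$. We show by canonical paths [6] that $h_u$ is close to 1 on this set, in the following sense.

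**Lemma 5.3.** *For all $u,v$,*
$$\sum_{y\in G_{uv}}\big(1-h_u(v,y)\big)^2\le W^{-10}U_{uv}\qquad\text{and}\qquad |G_{uv}|\le8W^3U_{uv}.$$

*Proof.* We use backward induction on the layer of $u$. The case $v=u$ is trivial. Write $h=h_u$.

For an edge $e=\{\xi,\xi'\}$ of the walk's graph, put $c_e=\pi(\xi)Q(\xi,\xi')$ and $\nabla_e=|h(\xi)-h(\xi')|$. If the later endpoint of $e$ lies at node $w$, closedness gives $c_e=1/(WU_{uw})$. We have $h(o)=1$, and $h=(1-\gamma)Qh$ away from $o$. By reversibility and (4),
$$\sum_e c_e\nabla_e^2=\sum_\xi\pi(\xi)\big(1-h(\xi)\big)\big(Qh(\xi)-h(\xi)\big)\le2\gamma\sum_\xi\pi(\xi)h(\xi)\le4\gamma W^3 .$$

For each $y\in G_{uv}$, choose a tame path from $u$ to $v$ whose word $x$ is within $7R$ of $y$. By (P1), each proper prefix of $x$ has a representative within $R$. These representatives, followed by $y$, form a route from $o$ to $(v,y)$ with fewer than $N$ edges.

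Suppose this route uses an edge $e$ with later endpoint $(w,y')$. If $w=v$, then $y=y'$. Otherwise the suffix of $x$ after $w$ is within $R$ of some $y''\in G_{wv}$, and so $y\in B(y'y'',9R)$. By (P2), the induction hypothesis and closedness, the number of routes using $e$ is at most
$$W|G_{wv}|\le8W^4U_{wv}\le8W^4U_{uv}/U_{uw}=8W^5U_{uv}\,c_e .$$
Applying Cauchy–Schwarz along each route gives
$$\sum_{y\in G_{uv}}\big(1-h(v,y)\big)^2\le N\cdot8W^5U_{uv}\cdot4\gamma W^3\le W^{-10}U_{uv}.$$
For the second claim, sum the inequality $1\le2h+4(1-h)^2$ over $G_{uv}$ and use (4). ∎

For an edge $e=(v,v')$ of the unrolled automaton, let $T_{u,e}$ be the set of words of those tame paths from $u$ to $v$ that cease to be tame when $e$ is appended.

**Theorem 5.4.** *In randomized polynomial time we can compute the following expected polynomial-time samplers, for all $u,v$ and $e=(v,v')$.*

*(a) A sampler on $X_{uv}$ and a number $Z\ge(1-1/N)\operatorname{pack}(T_{uv},14R)$, such that every ball of radius $R/b$ has probability at most $1/Z$.*

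*(b) A sampler on $X_{uv}$ with certified spread at least $\operatorname{pack}(T_{uv},14R)/4$.*

*(c) A sampler on $X_{uv'}$ with certified spread at least $N^7\operatorname{pack}(T_{u,e},14R)$.*

*Proof.* All three parts use one construction. Let $T\subseteq T_{uv}$. Let $P'\subseteq P_{uv}$ be a polynomial-time decidable set containing every word of $P_{uv}$ within $R$ of $T$. Put $p=\operatorname{pack}(T,14R)$ and $U=U_{uv}$.

Join two words of $P'$ if their distance is at most $6R$. Let $F$ be the random maximal independent set given by Fact 2.1. By (P2) and (P3), membership in $F$ can be decided in expected polynomial time, with an exponential tail.

A *trial* runs the walk for $u$ and draws $F$ independently. It succeeds with output $y$ if the walk ends at $(v,y)$ and $y\in F$. Put
$$f(y)=h_u(v,y)\Pr[y\in F],\qquad z=\sum_y f(y).$$
By (3), a trial succeeds with probability $\lambda_uz/U$. Repeating trials until one succeeds yields the distribution $f/z$.

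By estimating the success probability and $\lambda_u$, we find $\hat z$ with $z-W^{-6}U\le\hat z\le z$. We retain this sampler only if $\hat z\ge U/(2W^2)$. It then needs at most $4W^5$ trials in expectation.

We claim that
$$\text{either } U>W^2p,\quad\text{or the sampler is retained and }\hat z\ge(1-1/N)\,p. \tag{5}$$
Suppose $U\le W^2p$. Every word of $T$ is within $R$ of $P'$, and hence within $7R$ of $F$. A $14R$-separated subset of $T$ of size $p$ therefore gives $p$ distinct words of $F\cap G_{uv}$. By Lemma 5.3 and Cauchy–Schwarz, the sum of $1-h_u$ over these words is at most $\sqrt{pW^{-10}U}\le W^{-4}p$. This holds for every outcome of $F$, so $z\ge(1-W^{-4})p$. Hence $\hat z\ge(1-2W^{-4})p$, which proves (5).

In each part we return the better of the table's sampler and the new one, if it was retained.

For (a) and (b), take $T=T_{uv}$ and $P'=P_{uv}$. If $U>W^2p$, the table's sampler suffices, with $Z=U/N$ in (a) by (2). Otherwise use the new sampler, and note that $f(y)\le\Pr[y\in F]$. A ball of radius $R/b$ contains at most one word of $F$, so it has probability at most $1/\hat z$. By Lemma 5.1, $F$ has load at most 2, so the sampler has spread $\hat z/2\ge p/4$.

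For (c), take $T=T_{u,e}$, and let $\sigma$ be the letter of $v'$. Put
$$V(y)=\operatorname{Net}(u,v',y\sigma,2R,2^{-17}R,N^8),\qquad P'=\{y\in P_{uv}:|V(y)|=N^8\}.$$
If $y\in P_{uv}$ is within $R$ of $T$, then by Lemma 4.3 the set $X_{uv'}\cap B(y\sigma,2R)$ contains $N^8$ words that are $2^{-14}R$-separated. Fewer than $N^8$ balls of radius $2^{-15}R$ cannot cover them. So $y\in P'$, as the construction requires.

If $U>W^2p$, the table's sampler for $(u,v')$ suffices, since $U_{uv'}\ge U$. Otherwise draw $y$ from $f/z$ and output a uniform member of $V(y)$. The sets $V(y)$ for $y\in F$ are more than $2R$ apart. By (P2), their union satisfies the hypothesis of Lemma 5.1, so it has load at most 2. The sampler therefore has spread $\hat zN^8/2\ge N^7p$. ∎

## 6 The Improvisation Scheme

*Proof of Theorem 3.2.* Let $\beta$ be the least power of two with $\beta\ge2b$, and put $\kappa=168\beta$.

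If $r>n$, return $Z=1$ and any fixed word of $X$. If $1\le r\le n$, round $r$ up to a power of two. If $r<1$, replace it by $1/(128\beta)$; balls are still single words, and $\operatorname{pack}(X,84\beta r)=|X|$. It now suffices to achieve $Z\ge(1-2/N)|S|$, where $S$ is a largest $84\beta r$-separated subset of $X$.

Put $R^*=\beta r$. Apply Theorem 5.4 at scale $R^*$ and at every scale $R$ with $1/2\le R<R^*$. Consider the following possible outputs.

- The sampler and number $Z$ of Theorem 5.4(a), from source to sink at scale $R^*$.
- For each scale $1\le R\le R^*$, the concatenation from source to sink of samplers of scales $R$ and $R/2$ that has the largest product $U$ of certified spreads. It is found by a longest-path computation, and we give it $Z=U/N^{\lceil2br/R\rceil}$.

Each satisfies $D(B(c,r))\le1/Z$. For the first, this holds because $r\le R^*/b$. For the others it follows from (2) at scale $R/2$. We return the one with the largest $Z$.

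To bound $Z$ from below, fix a path spelling each word of $S$. There are two cases.

**(A) At least $(1-1/N)|S|$ of these paths are tame at scale $R^*$.** Their words are $14R^*$-separated. So the first output has $Z\ge(1-1/N)^2|S|\ge(1-2/N)|S|$.

**(B) More than $|S|/N$ of these paths are not tame at scale $R^*$.** Consider one such path. Let $R\le R^*$ be the smallest scale at which it contains $\beta r/R$ edge-disjoint subpaths that are not tame. The scale $R^*$ qualifies, and necessarily $R\ge1$.

Cut off the shortest prefix that is not tame at scale $R$, and repeat until $\beta r/R$ blocks have been removed. This is possible because the $i$-th block ends no later than the $i$-th of the given subpaths. Then continue in the same way at scale $R/2$, until the remainder is tame at that scale. By the minimality of $R$, this second phase removes fewer than $2\beta r/R$ blocks. The total number $m$ of blocks therefore satisfies
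$$\beta r/R\le m,\qquad m+1\le3\beta r/R .$$

The *type* of the path consists of $R$ and the last edges of its blocks. There are at most $N^{2m+1}$ types with $m$ blocks, and $\sum_{m\ge1}N^{2m+1}N^{-4m}<1$. So some type, with $m$ blocks say, is shared by at least $N^{-4m}|S|/N\ge N^{-5m}|S|$ words of $S$.

Fix this type. Each block, without its last letter, lies in a fixed set $T_{u,e}$. The remainder lies in a fixed set $T_{uv}$. Let $p_1,\dots,p_{m+1}$ be the packing numbers of these sets, each at 14 times its scale.

Map each part of a word to a nearest member of a largest packing of its set. Two words with the same image are at distance at most $28R(m+1)\le84\beta r$. So the map is injective on the words of $S$ of this type, and
$$p_1\cdots p_{m+1}\ge N^{-5m}|S| .$$

Use Theorem 5.4(c) for the blocks and Theorem 5.4(b) for the remainder. The concatenation has certified spread at least
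$$N^{7m}p_1\cdots p_{m+1}/4\ \ge\ N^{2m}|S|/4 .$$
Since $\lceil2br/R\rceil\le\beta r/R\le m$, we obtain $Z\ge N^m|S|/4\ge|S|$. ∎

We can now add the admissibility constraint, with no loss in $\epsilon$.

**Theorem 6.1.** *There is a randomized algorithm that takes an instance as in Sec. 2.2 and rationals $\eta,\delta\in(0,1)$, and with probability at least $1-\delta$ does one of the following:*

- *it returns an $(\epsilon,(1+\eta)\rho,r)$-improviser; or*
- *it returns $\bot$, and the instance is not $(\epsilon,\rho,3\kappa r)$-feasible.*

*The algorithm's running time, and on success the improviser's expected running time, are polynomial in the input size, $1/\eta$ and $\log(1/\delta)$.*

*Proof.* Put $\theta=\eta/10$. The set $A$ is given by a product NFA. Apply Theorem 3.2 to $I$ and to $A$, with radius $3r$, accuracy $\theta$ and failure probability $\delta/3$. This gives $(Z_I,D_I)$ and $(Z_A,D_A)$, where we put $Z=0$ for an empty set.

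If $Z_I<(1-\theta)/\rho$ or $Z_A<(1-\theta)(1-\epsilon)/\rho$, return $\bot$. This is correct by Theorem 3.1.

Otherwise put $\rho'=\rho/(1-\theta)$. If $\epsilon=1$, return $D_I$. If $\epsilon<1$, then $A$ is nonempty. Call a word *remote* if its distance from $A$ exceeds $2r$. This distance, and a nearest word of $A$, are found by a shortest-path computation. When $\epsilon>\theta$, use samples to obtain an estimate $\hat\varphi$ of $\varphi=D_I(\text{remote})$, with additive error at most $\theta\epsilon$ and failure probability at most $\delta/3$. There are three cases.

**(A) $\epsilon\le\theta$.** Return $D_A$. Every ball of radius $r$ has probability at most $\rho'/(1-\theta)$.

**(B) $\epsilon>\theta$ and $\hat\varphi\ge(1-\theta)\epsilon$.** Then $\varphi\ge(1-2\theta)\epsilon$. With probability $1-\epsilon$, sample $D_A$. Otherwise sample $D_I$ until a remote word appears. No ball of radius $r$ contains both an admissible word and a remote word. So every such ball has probability at most $\max(\rho',\epsilon\rho'/\varphi)\le\rho'/(1-2\theta)$.

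**(C) $\epsilon>\theta$ and $\hat\varphi<(1-\theta)\epsilon$.** Then $\varphi\le\epsilon$. Sample $D_I$, and if the result is not remote, replace it by a nearest word of $A$. The output is admissible with probability at least $1-\epsilon$. It lies in $B(c,r)$ with probability at most $D_I(B(c,3r))\le\rho'$.

In each case the bound is at most $(1+\eta)\rho$. ∎

Theorem 3.2 also estimates the optimum of the diversity problem of [16] when the number of words is exponential.

**Corollary 6.2.** *Let $X$ be as in Theorem 3.2, and let $K$ be given in binary, with $2\le K\le|X|$. Let $d_K$ be the largest minimum distance of any $K$ words of $X$. In randomized time polynomial in the input size and $1/\eta$, we can find, with high probability, an integer $d'\ge d_K/\kappa$ such that $X$ contains at least $(1-\eta)K$ words at pairwise distance at least $d'$.*

*Proof.* Compute $Z$ for $r=0,\dots,n$. Take the largest $r$ with $Z\ge(1-\eta)K$, and return $d'=r+1$. The value $r=\lceil d_K/\kappa\rceil-1$ qualifies, and $Z\le\operatorname{pack}(X,r)$ for every $r$. ∎

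**Remark.** Theorem 3.2 and Corollary 6.2 also apply to the distance $\sum_i|x_i-y_i|$ on words over $\{0,\dots,m\}$, which is natural for pitches. Encode each letter $j$ as $1^j0^{m-j}$.

## 7 Limits on Approximation

Neither relaxation in Theorem 3.2 can be removed, under the usual complexity assumptions.

**Theorem 7.1.** *Computing a number $Z$ with $(1-\eta)\operatorname{pack}(X,\kappa r)\le Z\le\operatorname{pack}(X,r)$ is $\#\mathsf P$-hard for NFAs if $\eta=0$, whatever the value of $\kappa$. If $1\le\kappa<2$, it is $\mathsf{NP}$-hard even for deterministic automata, with $1/\eta$ given in unary.*

*Proof.* For the first claim take $r=0$, so that $Z=|X|$, and apply [13].

For the second we use the $\mathsf{NP}$-completeness of completing a partial Latin square [5]. Given one of order $m$, let $X$ consist of the three-letter words $(i,j,\sigma)$ such that cell $(i,j)$ is empty or contains $\sigma$. A $1$-separated subset of $X$ has at most one word per cell. It has $m^2$ words exactly when it describes a completion.

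Since distances are integers, $\operatorname{pack}(X,\kappa)=\operatorname{pack}(X,1)$. So with $r=1$ and $\eta=1/(2m^2)$, we have $Z>m^2-1$ exactly when a completion exists. ∎

## 8 Conclusion

We have shown that control improvisation for fixed-length words of NFAs remains tractable when variety is measured in Hamming distance. The scheme loses a constant factor in the radius and a factor $1+\eta$ in the probability bound, however small that bound is. Table 1 summarizes the underlying estimation problem.

| Required output for an NFA language $X\subseteq\Sigma^n$ | Complexity |
|---|---|
| The exact number of words | $\#\mathsf P$-hard [13] |
| The number of words, within $1\pm\eta$ | randomized polynomial time [2] |
| $(1-\eta)\operatorname{pack}(X,\kappa r)\le Z\le\operatorname{pack}(X,r)$, with $1\le\kappa<2$ | $\mathsf{NP}$-hard (Theorem 7.1) |
| The same with $\kappa$ a large constant, together with a sampler | randomized polynomial time (Theorem 3.2) |

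*Table 1. Counting and packing, with $n$ and $1/\eta$ in unary.*

Several questions remain. The best value of $\kappa$ is unknown. Our samplers make close outputs improbable, but their supports need not be separated, and it would be interesting to sample an actual code of the same size. Edit distance and context-free specifications are further natural directions.

## A Proofs

*Proof of Lemma 4.1.* Put $Y=X_{uv}\cap B(y,t)$. Adding a mismatch counter shows that $Y$ is the language of a layered graph of polynomial size.

We first solve the following problem. We are given a nonempty list $C$ of words, and some unknown $x\in Y$ is at distance more than $4s$ from all of them. We want a word of $Y$ at distance more than $s$ from all of them. We find one with probability at least $1/2$, in time polynomial in $N$ and $|C|$. We use the parity sketch of [14]; enumerating sketch values is an idea also used for closest-string problems in [1].

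Put $\Delta=\max(1,4s)$ and $m=\lceil200\log(4|C|)\rceil$. For each position $i$ and letter $\sigma$, draw a vector $g_{i,\sigma}\in\mathbb F_2^m$ whose bits are independently 1 with probability $1/(4\Delta)$. The *sketch* of a word $w$ is $\sum_i g_{i,w_i}$. For $w$ of length $i$, let $H(w,c)$ be the Hamming distance between the sketches of $w$ and of the prefix $c_{\le i}$. Put
$$\Phi(w)=\sum_{c\in C}2^{H(w,c)}\Big(1+\frac1{2\Delta}\Big)^{-m\,d(w,c_{\le i})}.$$

Process the layers in order. For each node and each sketch value, store a word that minimizes $\Phi$ among the one-edge extensions of stored words having that node and sketch. There are $2^m=\operatorname{poly}(|C|)$ entries per node. At the end, test all the stored words of $Y$.

Fix a path spelling $x$. Let $w^{(i)}$ be the word stored at its $i$-th node with the sketch of $x_{\le i}$. It exists by induction, because $w^{(i-1)}x_i$ competes for that entry. In particular, $\Phi(w^{(i)})\le\Phi(w^{(i-1)}x_i)$.

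The word $w^{(i-1)}$ depends only on the vectors at positions before $i$. Condition on those vectors. If $x_i=c_i$, appending $x_i$ leaves the term for $c$ unchanged. Otherwise it flips each bit of the difference of sketches independently, with probability at most $1/(2\Delta)$. This multiplies $2^H$ by at most $(1+1/(2\Delta))^m$ in expectation, so the term does not increase in expectation. Hence the final word $w$ has $\mathbb E\,\Phi(w)\le|C|$, and $\Phi(w)\le4|C|$ with probability at least $3/4$.

For each $c\in C$ we have $d(x,c)\ge\Delta$. So the sketches of $x$ and $c$ differ in each bit independently, with probability at least $(1-e^{-1})/2>0.31$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $H(x,c)\ge m/4$ for all $c\in C$.

Suppose both events occur. Since $w$ has the same sketch as $x$, for every $c\in C$ we get
$$2^{m/4}e^{-m\,d(w,c)/(2\Delta)}\le4|C|\le2^{m/200}.$$
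Thus $d(w,c)\ge0.49(\ln2)\Delta>\Delta/4\ge s$, as required.

The function Net is the usual greedy procedure for dispersion [15]. Start with any word of $Y$, or return the empty set if there is none. Add words one at a time by the method above. Stop when there are $q$ words, or when $3N$ independent attempts in a row fail.

The output is always $s$-separated. On a fixed input, the covering property fails with probability at most $q2^{-3N}$. There are $2^NN^{O(1)}$ inputs, so one random string works for all of them with probability at least $1-2^{-N}$. ∎

*Proof of Lemma 4.3.* For some $k$, the path has $m=R/t_k$ edge-disjoint $k$-crowded subpaths. Each has $q=q_k$ replacements, which are $s_k$-separated and within $t_k$ of the original. So each vector in $\{1,\dots,q\}^m$ gives a word of $X_{uv}\cap B(x,R)$.

We use the Gilbert–Varshamov argument. The number of vectors within distance $m/8$ of a given one is at most $2^{0.55m}q^{m/8}\le q^{3m/4}$. Hence we can greedily choose at least $q^{m/4}\ge N^8$ vectors, any two of which differ in more than $m/8$ coordinates. The corresponding words are at distance greater than $ms_k/8=2^{-14}R$. ∎

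*Proof of Lemma 4.4.* We show by induction that a tame path is a concatenation of at most $16R/t_k$ $k$-pieces. For $k=0$, the path has fewer than $N=R/t_0$ edges. A single edge is never crowded, so every $(k-1)$-piece is also a $k$-piece.

Given the decomposition at level $k-1$, group consecutive pieces in fours, with a possibly smaller last group. This gives at most $8R/t_k+1$ groups. By tameness, fewer than $\sum_{j\ge k}R/t_j\le2R/t_k$ groups are $j$-crowded for some $j\ge k$. Split these back into their members. All the parts are now $k$-pieces, and their number is at most
$$8R/t_k+1+6R/t_k\le16R/t_k .$$
Taking $k=\ell$ proves the lemma. ∎

*Proof of Lemma 5.1.* Fix $c$, and group the words $x$ by $i=\lfloor d(x,c)/R\rfloor$. By (P2), the load of $P_{uv}$ is at most
$$\sum_{i\ge0}N^{a(i+2)-bi}\le2N^{2a}\le W .$$

At most one word of $S$ is within $2^{-18}R$ of $c$, and it contributes at most 1. Every other word in group $i$ has $d(x,c)/R\ge(i+2^{-18})/2$. Together these words contribute at most
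$$\sum_{i\ge0}N^{8+a(4+i)-b(i+2^{-18})/2}=N^{-1}\sum_{i\ge0}N^{(a-b/2)i}\le\frac2N\le1 .\qquad∎$$
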